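# Loop expansion for networks of noisy spiking neurons: From mean-field theory to the synchronization of small worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an asymptotic expansion, to every order, for the means and covariances of a network of noisy neurons on a finite time interval. Each neuron may be any measurable causal system that receives additive white noise and emits a bounded synaptic current. The couplings are of size at most $\varepsilon$, have bounded absolute row and column sums, and are otherwise arbitrary. Subgraphs with $\ell$ loops contribute $O(\varepsilon^\ell)$. The errors are uniform in the network size $N$, and the covariance errors are summable over the second neuron. For identical neurons on a nearly regular graph of large mean degree $Z$, with couplings $J/Z$, this gives the first network-dependent term of Hasegawa's synchronization ratio $S$. That term is linear in the numbers of closed walks and in the degree correlations. For Watts–Strogatz networks with $\log N\ll Z\ll N$ we obtain its dependence on the rewiring probability. At this order, rewiring lowers $S$ for smooth neurons, including FitzHugh–Nagumo neurons, when the noise is weak and a nondegeneracy condition holds. At weak coupling we give an explicit single-neuron criterion for the sign, and an example in which rewiring raises $S$.

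## I. INTRODUCTION

A cortical neuron is noisy, strongly nonlinear, and connected to many others through weak synapses. Mean-field theory describes such a network by replacing each synaptic current with its average. In doing so it discards most of the wiring diagram: all regular graphs have the same mean-field equations. The effect of the wiring must be sought in the corrections.

Small-world (SW) networks [1] are the standard test case. Early studies found that rewiring a ring favors synchronization [2,3], while others found that the resulting spread of degrees opposes it [4,5]. Hasegawa [6] addressed the question for noisy FitzHugh–Nagumo (FN) neurons with a dynamical mean-field approximation (DMA). The DMA is a Gaussian closure that keeps on-site, coupled-pair and uncoupled-pair correlations. He concluded that synchrony depends on the degree, the clustering coefficient and the degree variance, and not on the path length. He also concluded that rewiring makes synchrony worse, and expected this for any SW network. The same approximation later gave a slight improvement for diffusive couplings [7]. The closure comes with no error bound.

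The effect is small. The synchronization ratio is of order $1/N$, and at fixed noise rewiring changes it by a relative amount of order $1/Z$. Linear-response theory [8,9] and the exact analysis of linear networks [10] omit nonlinear terms of this same order. Such terms appear in formal loop expansions [11].

Rigorous expansions in $1/N$ are known for exchangeable systems, that is, for global couplings [12,13]. For general couplings, Lacker, Yeung and Zhou [14] proved sharp entropy bounds on the distance to mean-field theory. Shkolnikov and Yeung [15] identified the leading Gaussian fluctuations for smooth drifts and $Z\gg\sqrt N$. To our knowledge, no expansion beyond these leading orders has been proved for nonlinear diffusions on general graphs.

The purpose of this paper is to prove such an expansion to all orders, and to use it to decide when rewiring helps. Section II presents the model and the expansion. Section III applies it to nearly regular and SW couplings, and Sec. IV discusses the results. The proofs are in Appendices A–D.

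## II. NETWORKS OF NOISY NEURONS

### A. Model and method

Consider $N$ neurons during a time interval $[0,T]$. Let $Y_i(t)$ be the charge delivered to neuron $i$ by noise and synapses up to time $t$. We assume

$$
Y_i(t)=\beta B_i(t)+\sum_j w_{ij}\int_0^t g_j(s,Y_j)\,ds. \tag{1}
$$

Here $\beta>0$ and the $B_i$ are independent standard Brownian motions. The output $g_j$ is a progressively measurable functional of the path $Y_j$, with $|g_j|\le1$. No continuity is required. By Girsanov's theorem, Eq. (1) has a unique solution in law.

The FN neuron of Ref. [6] is the case

$$
dx_1=[kx_1(x_1-a)(1-x_1)-cx_2+I^{(e)}(t)]\,dt+dY,\qquad dx_2=(bx_1-d\,x_2+e)\,dt,
$$

with $k>0$, a fixed initial state, a bounded stimulus $I^{(e)}$, and $g$ a logistic function of $x_1$. Integrate-and-fire neurons with bounded synaptic currents, and output delays, are also covered.

The coupling matrix $W=(w_{ij})$ may be asymmetric and have entries of both signs. We assume, with $0<\varepsilon\le K$,

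$$
w_{ii}=0,\qquad |w_{ij}|\le\varepsilon,\qquad \sum_j|w_{ij}|\le K,\qquad \sum_j|w_{ji}|\le K. \tag{2}
$$

Neither $K$ nor $T$ needs to be small.

Let $\mathcal H=L^2[0,T]$. For a deterministic current $\eta\in\mathcal H$, let $E_\eta$ denote the expectation for a single neuron with $Y=\beta B+\int\eta$. By the Cameron–Martin formula, $\eta\mapsto E_\eta f$ is smooth for square-integrable $f$, with derivatives bounded on bounded sets. We write $f'(\eta)\in\mathcal H$ for its gradient.

Put $m_j(\eta)(t)=E_\eta g_j(t)$, and let the response operator $\chi_j(\eta)$ be the derivative of $m_j$. Causality gives

$$
|(\chi_j\theta)(t)|^2\le\beta^{-2}\int_0^t\theta^2,\qquad\text{hence}\qquad \|\chi_{j_1}\cdots\chi_{j_n}\|\le\frac{(T/\beta^2)^{n/2}}{\sqrt{n!}}. \tag{3}
$$

By Picard iteration, the mean-field equations

$$
\eta_i=\sum_jw_{ij}\,m_j(\eta_j) \tag{4}
$$

have a unique solution. This is the independent projection used in Ref. [14]. Set $X_i=Y_i-\int\eta_i$ and $h_i(t,X_i)=g_i(t,Y_i)-m_i(\eta_i)(t)$. Then

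$$
dX_i=\beta\,dB_i+u_i\,dt,\qquad u_i=\sum_jw_{ij}h_j. \tag{5}
$$

### B. Loop expansion

Freeze the currents $\eta_i$, and hence the functionals $h_i$, and regard the $w_{ij}$ in Eq. (5) as free variables. At $W=0$ the neurons are independent. Let $f_i,\tilde f_i$ be measurable observables with

$$E_{\eta_i}f_i^2\le1,\qquad E_{\eta_i}\tilde f_i^2\le1.$$

Consider the formal Taylor series at $W=0$ of $Ef_i(Y_i)$, and of $\operatorname{Cov}(f_i(Y_i),\tilde f_k(Y_k))$ for $k\ne i$.

A monomial $w^H$ corresponds to a directed multigraph $H$, with one edge $b\to a$ for each factor $w_{ab}$. The vertices of $H$ are the ends of these edges and the observed neurons. The Taylor coefficient of $w^H$ involves only the single-neuron statistics at these vertices. A connected $H$ has

$$\ell(H)=\#\text{edges}-\#\text{vertices}+1$$

loops. Let $\mathcal E_i^{(\ell)}$ and $\mathcal C_{ik}^{(\ell)}$ be the sums of the terms of the two series for which $H$ is connected and has $\ell$ loops.

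**Theorem 1.** *Assume Eqs. (1) and (2). Only connected graphs have nonzero Taylor coefficients, and the sums $\mathcal E_i^{(\ell)}$ and $\mathcal C_{ik}^{(\ell)}$ converge absolutely. For every integer $L\ge0$ and every $i$,*

$$
|\mathcal E_i^{(L)}|+\sum_{k\ne i}|\mathcal C^{(L)}_{ik}|\le C\varepsilon^L, \tag{6}
$$

$$
\Big|Ef_i(Y_i)-\sum_{\ell<L}\mathcal E_i^{(\ell)}\Big|
+\sum_{k\ne i}\Big|\operatorname{Cov}\big(f_i(Y_i),\tilde f_k(Y_k)\big)-\sum_{\ell<L}\mathcal C_{ik}^{(\ell)}\Big|\le C\varepsilon^L. \tag{7}
$$

*The constant $C$ depends only on $L,K,T,\beta$.*

The term $\mathcal E^{(0)}_i=E_{\eta_i}f_i$ is mean-field theory. The term $\mathcal C^{(0)}_{ik}$ is the linear-response formula [8,9], restricted to nonintersecting paths (Appendix C). The sum over $k$ in Eq. (7) allows us to treat population averages with no upper bound on $N$.

### C. Summary of the method

The proof has three parts.

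1. We bound any covariance by the influences of single neurons on its two arguments (Lemma 1). The bound has the form of Föllmer's estimate for Gibbs measures [16], with causality replacing his weak-dependence condition. It comes from the filtering equation [17] for a network with one hidden neuron. Projection onto subnetworks also underlies Ref. [14].
2. A cavity comparison and a Mayer expansion show that a function centered in each of $n$ neurons has mean $O(\varepsilon^{n/2})$. They also give a summable bound on covariances of such functions (Lemma 3).
3. We iterate the exact moment equations backward in time, and stop each branch once part 2 shows it to be small. Only boundedly many neurons are then active at once, so the iteration converges for every $K$ and $T$.

### D. Synchronization ratio

From now on the neurons are identical. Let $v$ be an observable that has all moments finite and is not almost surely constant. Examples are the voltage at time $T$ and the first firing time truncated at $T$. Put $v_i=v(Y_i)$, and let a bar denote the average over $i$. Following Ref. [6], define

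$$
\mu=E\bar v,\qquad \gamma=\overline{E(v_i-\mu)^2},\qquad \rho=\operatorname{Var}\bar v,\qquad S=\frac{N\rho/\gamma-1}{N-1}. \tag{8}
$$

Our expectations are over the noise, for a given graph. Reference [6] also averages over graphs.

## III. RESULTS

### A. Regular and nearly regular couplings

Let $(c_{ij})$ be the adjacency matrix of a simple graph with degrees $Z_i$ and mean degree $Z$. Put

$$M=(c_{ij}/Z),\qquad W=JM,\qquad \delta_i=Z_i/Z-1.$$

Our $J$ is the total coupling, written $JZ$ in Ref. [6]. Define

$$
\tau_r=\frac1N\operatorname{tr}M^r,\qquad \omega_r=\frac1N\,\delta^{\mathsf T}M^r\delta. \tag{9}
$$

The first counts closed walks of length $r$. The second is the correlation between the degrees at the two ends of a walk. The network parameters of the DMA begin these two sequences: $\tau_2=1/Z$, $Z\tau_3$ is the clustering coefficient, and $\omega_0$ is the heterogeneity $\delta R_p$.

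Let $\eta^0$ solve $\eta^0=Jm(\eta^0)$. With $\chi$ and $v'$ evaluated at $\eta^0$, put

$$
y^0=J(1-J\chi^*)^{-1}v',\qquad \gamma_0=\operatorname{Var}_{\eta^0}v,\qquad \rho_0=\operatorname{Var}_{\eta^0}\big(v+\langle y^0,g\rangle\big),
$$

and $s_0=\rho_0/\gamma_0-1$.

**Theorem 2.** *Fix the neuron model, $v$, $\beta$, $T$ and $J$. There are numbers $a_r$ and $b_r$, independent of the graph and bounded by $C^{r+1}/\sqrt{r!}$, with the following property. Along any sequence of graphs with $Z\to\infty$ and $\max_i|\delta_i|\to0$,*

$$
(N-1)S=s_0+\sum_{r\ge2}a_r\tau_r+\sum_{r\ge0}b_r\omega_r+o\big(Z^{-1}+\omega_0\big). \tag{10}
$$

*For regular graphs the error is $O(Z^{-2})$. The quantities $\gamma$ and $N\rho$ have expansions of the same form, with leading terms $\gamma_0$ and $\rho_0$.*

The $a_r$ are convergent sums over graphs with one cycle, of length $r$. The $b_r$ are given by Eqs. (C3) and (C5).

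### B. SW couplings

We use the Watts–Strogatz model with independent edges. Start from a ring in which each neuron is joined to its $Z_0$ nearest neighbors, with $Z_0$ even. Delete each ring edge with probability $p$. Join each other pair with probability $p^*=pZ_0/(N-1-Z_0)$. As before, $Z$ is the mean degree of the resulting graph.

Let $\theta_r$ be the probability that a sum of $r-1$ independent uniform variables on $[-\frac12,\frac12]$ lies in $[-\frac12,\frac12]$. For example, $\theta_3=3/4$.

**Theorem 3.** *Fix the neuron model, $v$, $\beta$, $T$ and $J$. Let $N\to\infty$ with $Z_0/\log N\to\infty$ and $Z_0/N\to0$, and let the rewiring probability tend to $p\in[0,1]$. Then, in probability,*

$$
Z\big[(N-1)S-s_0\big]\longrightarrow\Lambda(p)=a_2+\sum_{r\ge3}a_r\theta_r(1-p)^r+b_0\,p(2-p). \tag{11}
$$

Rewiring destroys short cycles and spreads the degrees, and the two effects are of the same order. At this order, rewiring improves synchronization where $\Lambda$ increases and worsens it where $\Lambda$ decreases.

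Call the neuron *smooth* if $v$ and $g(t)$ have Malliavin derivatives $D_{s_1}\cdots D_{s_n}$ of all orders $n\ge0$, taken with respect to the input current, with the following bounds. For each $n$, every moment is bounded uniformly in the times, in $0<\beta\le1$, and in $\eta$ in bounded sets. The FN neuron with $v=x_1(T)$ is smooth (Appendix D).

For a general neuron, let $\kappa(\eta)(s)=\operatorname{Cov}_\eta(g(s),v)$ and define

$$
\Delta=\operatorname{Var}\langle v',g\rangle+2\langle v',\chi\kappa\rangle+2\,\partial_m\langle v',\kappa\rangle-\langle v',m\rangle^2. \tag{12}
$$

Everything in Eq. (12) is evaluated at $\eta=0$, and $\partial_m$ is the derivative with respect to $\eta$ in the direction $m(0)$.

**Theorem 4.**

*(a) Weak noise. Let the neuron be smooth and fix $J$. Suppose that $q=\langle v'(\eta^0),\eta^0\rangle$ stays bounded away from zero as $\beta\to0$. Then $\Lambda$ is strictly decreasing on $[0,1]$ for all sufficiently small $\beta$.*

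*(b) Weak coupling. Fix any neuron model and any $\beta>0$. For all sufficiently small $J\ne0$, $\Lambda$ is strictly increasing if $\Delta>0$ and strictly decreasing if $\Delta<0$.*

*(c) For the neuron $dx=-x\,dt+dY$, $x(0)=0$, with $g=\tanh x$ and $v=x(T)$, one has $\Delta>0$ for all $\beta,T>0$.*

The condition in (a) says that a neuron with slightly more synapses has, to first order, a different mean value of $v$.

## IV. CONCLUSION AND DISCUSSION

Theorem 1 replaces a closure assumption by an expansion with controlled errors at every order. Its consequences for the conclusions of Ref. [6] are as follows.

(1) At fixed time and large degree, the path length does not enter the first correction. Equation (10) contains only local statistics. If $p\to0$, the limit in Eq. (11) is that of the ring, however much the shortcuts have reduced the distances.

(2) Clustering and degree variance are the first terms of two series. These need not terminate: for the neuron of Theorem 4(c) with $J>0$, every $b_r$ is positive (Appendix D).

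(3) The prediction that rewiring is harmful holds for nondegenerate FN neurons at weak noise, at any fixed coupling. It is not universal, even for sigmoid couplings. The first three terms of Eq. (12) describe how unequal degrees change the shared fluctuations. The last describes the spread of mean currents, and it is the only one that survives at zero noise for a smooth neuron.

Our results hold at fixed $T$, and the limit $Z\to\infty$ is taken before $\beta$ or $J$ is made small. They give no numerical guarantee at a degree such as $Z=10$. Stationary states, conductance-based synapses and couplings of size $Z^{-1/2}$ are not covered.

## APPENDIX A: DECORRELATION ESTIMATES

In Appendices A and B we divide $X$ and $W$ by $\beta$, so that $\beta=1$. Let $\mathbb P$ be the law of Eq. (5), with expectation $E$. Let $\mathbb Q$ be Wiener measure, so that $E_{\mathbb Q}h_i(t)=0$. Note that $|h_i|\le2$.

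Constants $C$ may depend on $K$, $T$ and the order of the estimate. The symbol $\Gamma$ denotes a nonnegative matrix that depends only on $W$ and such constants, and has row and column sums at most $C$. Both may change from line to line.

For $F\in L^2(\mathbb P)$, define the influence

$$I_k(F)=\|F-E[F\mid X_l,\ l\ne k]\|_{L^2(\mathbb P)}.$$

It is the distance from $F$ to the functions that do not depend on $X_k$.

**Lemma 1.** *For $F,G\in L^2(\mathbb P)$,*

$$|\operatorname{Cov}(F,G)|\le\sum_{i,k}I_i(F)\,\Gamma_{ik}\,I_k(G).$$

*In particular, $\operatorname{Var}F\le C\sum_kI_k(F)^2$.*

*Proof.* We use the innovation theorem [17]. Suppose an observed process is a Brownian motion plus a bounded adapted drift. Subtracting the conditional mean of the drift gives a Brownian motion of the observed filtration. Every square-integrable martingale of that filtration is a constant plus a stochastic integral against it.

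Applied to the whole network, this gives

$$\Psi_t:=E[F\mid\mathcal F_t]=EF+\sum_i\int_0^t\varphi_i\,dB_i.$$

Fix $k$, and let a hat denote conditioning on the paths of the other neurons up to the current time. For $i\ne k$ the innovations are $d\hat B_i=dB_i+w_{ik}(h_k-\hat h_k)\,dt$. Testing $F$ against stochastic integrals of $\hat B$ gives the filtering equation

$$
d\hat\Psi_t=\sum_{i\ne k}(\hat\varphi_i+w_{ik}\,c)\,d\hat B_i,
$$

where $c(t)$ is the conditional covariance of $\Psi_t$ and $h_k(t)$.

Put $R(t)=E\Psi_t^2-E\hat\Psi_t^2$. Then $R(T)=I_k(F)^2$, and $Ec^2\le R$ because $|g_k|\le1$. With $y(t)=\sum_i|w_{ik}|\,\|\varphi_i(t)\|_2$, we obtain

$$
R'=\sum_iE\varphi_i^2-\sum_{i\ne k}E(\hat\varphi_i+w_{ik}c)^2\ \ge\ E\varphi_k^2-2y\sqrt R-K^2R. \tag{A1}
$$

Drop $E\varphi_k^2$ and apply Gronwall's inequality backward to $\sqrt{R+\alpha}$, then let $\alpha\downarrow0$. This gives

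$$\sup_{[t,T]}\sqrt R\le C\Big(I_k(F)+\int_t^Ty\Big).$$

Integrating Eq. (A1) over $[t,T]$ now gives the same bound for $z_k(t)=(\int_t^TE\varphi_k^2)^{1/2}$.

For any function $a\ge0$, the Cauchy–Schwarz inequality gives the Stechkin-type bound

$$
\int_t^Ta=\int_t^T\!ds\int_s^T\frac{a(r)}{r-t}\,dr\le\int_t^T\frac{ds}{\sqrt{s-t}}\Big(\int_s^Ta^2\Big)^{1/2}.
$$

Therefore

$$
z_k(t)\le CI_k(F)+C\sum_i|w_{ik}|\int_t^T\frac{z_i(s)}{\sqrt{s-t}}\,ds.
$$

The $z_k$ are bounded, so we may iterate. Componentwise,

$$
z(0)\le\sum_{n\ge0}\frac{C^{n+1}(\pi T)^{n/2}}{(n/2)!}\,(|W|^{\mathsf T})^n\,I(F).
$$

The matrix on the right has bounded row and column sums. By the Itô isometry, $|\operatorname{Cov}(F,G)|$ is at most the scalar product of the vectors $z(0)$ for $F$ and $G$. This proves the first claim, and the second follows by the Schur test. ∎

**Lemma 2.** *For every finite $p$, $\|u_i(t)\|_{L^p(\mathbb P)}\le C_p\sqrt\varepsilon$.*

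*Proof.* Let $F=u_i(t)-Eu_i(t)$. Comparing $F^n$ with $(F-w_{ij}h_j)^n$ gives

$$I_j(F^n)\le2n|w_{ij}|\,\|(|F|+2\varepsilon)^{n-1}\|_2.$$

Since $\sum_jw_{ij}^2\le K\varepsilon$, Lemma 1 yields

$$
EF^{2n}\le(EF^n)^2+Cn^2\varepsilon\,E(|F|+2\varepsilon)^{2n-2}.
$$

Induction gives $EF^{2n}\le C_n\varepsilon^n$. Here we use $EF=0$ for $n=1$, and $n\le2n-2$ for $n\ge2$.

It remains to bound the mean. If row $j$ of $W$ is set to zero, $X_j$ becomes a Wiener process and $h_j(t)$ has mean zero. On $\mathcal F_t$, the entropy of $\mathbb P$ relative to that network is $\frac12E\int_0^tu_j^2$. Pinsker's inequality gives $|Eh_j(t)|^2\le4E\int_0^tu_j^2$. Hence

$$\max_iEu_i(t)^2\le C\varepsilon+C\int_0^t\max_jEu_j(s)^2\,ds,$$

and Gronwall's inequality completes the proof. ∎

For a set $A$ of neurons, let $\mathcal L_A$ consist of the functions of $X_A$ in $L^2(\mathbb Q)$ whose integral over any one $X_a$, $a\in A$, vanishes. These spaces form the orthogonal Hoeffding decomposition of $L^2(\mathbb Q)$. From here on, $\|F\|$ denotes the $L^2(\mathbb Q)$ norm.

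**Lemma 3.** *For $F\in\mathcal L_A$,*

$$
|EF|\le C\varepsilon^{|A|/2}\|F\|. \tag{A2}
$$

*If $G\in\mathcal L_{A'}$, and $A,A'$ are disjoint and nonempty, then*

$$
|\operatorname{Cov}(F,G)|\le\varepsilon^{(|A|+|A'|)/2-1}\,\|F\|\,\|G\|\sum_{a\in A,\,b\in A'}\Gamma_{ab}. \tag{A3}
$$

*The constants depend on the sets only through their sizes.*

*Proof. Step 1: the conditional law.* Girsanov's formula shows that $\mathbb P$ has a pair potential:

$$\log\frac{d\mathbb P}{d\mathbb Q}=\sum_iV_{ii}+\sum_{i<k}V_{ik},\qquad V_{ii}=-\tfrac12(W^{\mathsf T}W)_{ii}\int h_i^2,$$

$$
V_{ik}=w_{ik}\int h_k\,dX_i+w_{ki}\int h_i\,dX_k-(W^{\mathsf T}W)_{ik}\int h_ih_k.
$$

For $i\ne k$ we have $\|V_{ik}\|_p\le C_p\min(\varepsilon,\Gamma_{ik})$. Moreover,

$$
\sum_lV_{il}=\int u_i\,dX_i+\sum_lw_{li}\int h_i\,dB_l+\tfrac12(W^{\mathsf T}W)_{ii}\int h_i^2.
$$

By Lemma 2 and the Burkholder inequality, this sum has $L^p$ norm at most $C_p\sqrt\varepsilon$. All these variables have bounded exponential moments, since their drifts and quadratic variations are bounded.

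Let $U=A\cup A'$, taking $A'=\emptyset$ for Eq. (A2). Let $\mathbb P^U$ be the law obtained by setting the rows and columns of $W$ in $U$ to zero. Under $\mathbb P^U$, $X_U$ is a Wiener process independent of the other neurons. The drifts of $\mathbb P$ and $\mathbb P^U$ differ by a vector of bounded length, so their mutual densities have bounded moments of every order. By Hölder's inequality, estimates valid for all $p$ pass between the two measures.

Given the neurons outside $U$, the $\mathbb P$-law of $X_U$ is

$$
\nu(F)=\frac{E_U\big[F\prod_\alpha e^{V_\alpha}\big]}{E_U\big[\prod_\alpha e^{V_\alpha}\big]}.
$$

Here $E_U$ integrates $X_U$ against Wiener measure, and $\alpha$ runs over the singletons and pairs in $U$. The potentials are $V_{\{i,k\}}=V_{ik}$ and $V_{\{i\}}=V_{ii}+\sum_{l\notin U}V_{il}$. They satisfy

$$
\|V_\alpha\|_p\le C_p\varepsilon^{|\alpha|/2},\qquad Ee^{p|V_\alpha|}\le C_p. \tag{A4}
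$$

*Step 2: Mayer expansion.* Consider any family satisfying Eq. (A4), in which $V_\alpha$ depends on $X_U$ only through $X_\alpha$. Expand the numerator of $\nu(F)$ by writing $e^{V_\alpha}=1+(e^{V_\alpha}-1)$. A term vanishes unless its sets $\alpha$ cover $A$. The reciprocal of the denominator is at most $E_U\prod_\alpha e^{-V_\alpha}$, by Jensen's inequality. Cauchy–Schwarz in $X_U$ and Hölder's inequality now give

$$
\|\nu(F)\|_p\le C_p\varepsilon^{|A|/2}\|F\|. \tag{A5}
$$

This proves Eq. (A2).

Suppose that one potential $V_\alpha$ is changed by a variable whose $L^p$ norms are at most $C_p\lambda$, and that Eq. (A4) still holds. In the change of the numerator, the other Mayer factors must cover $A\setminus\alpha$. The denominator changes by $O(\lambda)$ in every $L^p$. Hence

$$
\|\text{change of }\nu(F)\|_p\le C_p\,\lambda\,\varepsilon^{|A\setminus\alpha|/2}\|F\|. \tag{A6}
$$

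*Step 3: covariances.* Delete, one at a time, the potentials $V_{ab}$ with $a\in A$ and $b\in A'$. Under the resulting law $\nu^0$, $X_A$ and $X_{A'}$ are independent. Put $\pi=\nu^0(F)$ and $\pi'=\nu^0(G)$. Apply Eqs. (A5) and (A6) to $F$, to $G$, and to $FG\in\mathcal L_U$. They show that $\operatorname{Cov}(F,G)-\operatorname{Cov}(\pi,\pi')$ satisfies the bound (A3).

The variable $\pi$ does not depend on $X_U$, and it involves only potentials with $\alpha\subset A$. For $l\notin U$, removing $V_{al}$ from $V_{\{a\}}$ for every $a\in A$ removes its dependence on $X_l$. By Eq. (A6),

$$
I_l(\pi)\le\varepsilon^{(|A|-1)/2}\|F\|\sum_{a\in A}\Gamma_{al}.
$$

The analogous bound holds for $\pi'$. Lemma 1 now gives Eq. (A3). ∎

## APPENDIX B: DERIVATION OF THEOREM 1

**The exact hierarchy.** For $F\in L^2(\mathbb Q)$, write

$$F_t=E_{\mathbb Q}[F\mid\mathcal F_t]=E_{\mathbb Q}F+\sum_i\int_0^t\partial_{i,s}F\,dX_i(s).$$

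Then $\int\|\partial_{i,s}F\|^2ds\le\|F\|^2$. Substituting $dX_i=dB_i+u_i\,ds$ gives

$$
EF_t=E_{\mathbb Q}F+\sum_{i,j}w_{ij}\int_0^tE[h_j(s)\,\partial_{i,s}F]\,ds.
$$

The stochastic integrals have mean zero by Davis's inequality, since $d\mathbb P/d\mathbb Q\in L^2(\mathbb Q)$ for each finite $N$.

A *state* at time $t$ is a pair of $\mathcal F_t$-measurable functions $F\in\mathcal L_A$ and $G\in\mathcal L_{A'}$, together with one of two values $[F,G]$:

- Type I has value $EF\cdot EG$.
- Type II has value $\operatorname{Cov}(F,G)$, and requires $A,A'$ to be disjoint and nonempty.

We call the neurons in $A$ and $A'$ *active*. The *size* of the state is $n=|A|+|A'|$, and its *norm* is $\|F\|\,\|G\|$. Apply the preceding identity to $F$ and $G$, and in type II also to $FG$. For $n>0$ this gives

$$
[F,G]=\sum_{i,j}w_{ij}\int_0^t\Big([h_j(s)\partial_{i,s}F,\,G_s]+[F_s,\,h_j(s)\partial_{i,s}G]\Big)\,ds. \tag{B1}
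$$

We split the integrands into states. Consider the first one; the second is symmetric. It vanishes unless $i\in A$. The function $F^+=h_j(s)\partial_{i,s}F$ depends only on the neurons in $A\cup\{j\}$. It is centered in each neuron of $A\setminus\{i,j\}$, and also in $j$ if $j\notin A$. It therefore has at most four Hoeffding components.

In type I, and in type II with $j\notin A'$, these components give states of the same type. A constant component has zero covariance and is discarded in type II.

In type II with $j\in A'$, write

$$\operatorname{Cov}(F^+,G_s)=E[F^+G_s]\cdot E1-EF^+\cdot EG_s,$$

and decompose $F^+G_s$ and $F^+$. This gives at most six states of type I. We call such a step a *merger*.

In every case the new state has norm at most $2\|\partial_{i,s}F\|\,\|G\|$. The size rises by at most one and falls by at most two. It can fall only if $j$ was active.

**Histories.** For the mean, start from the type I state $(f_i-E_{\eta_i}f_i,\,1)$. For the covariance, start from the type II state formed by the two centered observables.

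A *history* records the discrete choices in successive applications of Eq. (B1). Its graph $H$ has one edge for each step. Call a step a *return* if its index $j$ is an observed neuron or has occurred before. If there have been $x$ returns, define

$$
\text{order}=x+n/2.
$$

By the size rules above, the order never decreases. A history is *complete* when $n=0$.

The graph of a history for the mean is connected, with $\ell=x$. A history for the covariance reaches type I only through a merger. After that its graph is connected, with $\ell=x-1$.

For fixed $N$ and fixed $h_i$, iterating Eq. (B1) $d$ times leaves a remainder $O(|W|^d)$ as $W\to0$. The Taylor coefficient of $w^H$ is therefore the sum of the time integrals of the complete histories with graph $H$. In particular, only connected graphs occur.

**Three bounds.** Put $L'=L$ for the mean and $L'=L+1$ for the covariance. Stop a history as soon as its order is at least $L'$. Sizes and numbers of returns then stay bounded in terms of $L$. Consider histories with $d$ steps.

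(i) Integrating the squared norm over the latest time variable gives at most four times the previous squared norm. The times are ordered. By Cauchy–Schwarz, the time integral of the final norm is at most $2^d(T^d/d!)^{1/2}$.

(ii) Up to relabeling of the neurons, there are at most $C^d$ histories. Each step chooses among boundedly many active neurons and components. Its index $j$ is new, except at boundedly many returns, each of which has at most $d+2$ choices.

(iii) For a connected graph with $d$ edges and $\ell$ loops, summing over the positions of all vertices but one gives

$$
\sum|w^H|\le K^{d-\ell}\varepsilon^\ell. \tag{B2}
$$

To see this, bound the edges outside a spanning tree by $\varepsilon$, and sum over the leaves in turn using Eq. (2). For covariances this sum includes the sum over $k$.

**Summation.** By (i)–(iii), the complete histories with $d$ steps and $\ell$ loops contribute at most $C^d\varepsilon^\ell/\sqrt{d!}$ in absolute value. This proves absolute convergence and Eq. (6). Since the order never decreases, the histories completed without being stopped are exactly the complete histories with $\ell<L$.

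A stopped state of type I gains the factor $C\varepsilon^{n/2}$ from Eq. (A2). Together with Eq. (B2), its power of $\varepsilon$ is $\ell+n/2\ge L$.

A stopped state of type II gains the factor $\varepsilon^{n/2-1}\Gamma_{ab}$ from Eq. (A3), summed over $a\in A$ and $b\in A'$. Add an edge $ab$ of weight $\Gamma_{ab}$ to $H$. The enlarged graph is connected and has $x$ loops. Since $a\ne b$, it has a spanning tree containing the added edge. The proof of Eq. (B2) then gives $C^{d+1}\varepsilon^x$, so the power of $\varepsilon$ is $x+n/2-1\ge L$.

The stopped histories therefore contribute at most $\varepsilon^L\sum_dC^{d+1}/\sqrt{d!}$. By the same estimates, those neither stopped nor complete after $d$ steps contribute at most $C^{d+1}/\sqrt{d!}$, which tends to zero. This proves Eq. (7). ∎

## APPENDIX C: DERIVATION OF THEOREM 2

We may assume $J\ne0$. Eventually Eq. (2) holds with $\varepsilon=|J|/Z$ and $K=2|J|$. Put $v_0=E_{\eta^0}v$. We apply Theorem 1 with $L=2$ to $v$, $(v-v_0)^2$ and $(v-E_{\eta_i}v)^2$, whose second moments are uniformly bounded.

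**Trees.** In a complete covariance history with $\ell=0$, the order equals one throughout. Every step but the last replaces an active neuron by a new one, and the last step is a merger. Thus $H$ consists of two directed paths from a common source $j$ to $i$ and to $k$. One path may be empty.

To find the coefficient of $w^H$, set all other couplings to zero. Given $X_j$, the two branches are then independent. To first order in each weight, a branch $j\to j_1\to\dots\to j_n\to i$ shifts the mean of $v_i$ by

$$\langle v'(\eta_i),\,\chi(\eta_{j_n})\cdots\chi(\eta_{j_1})h_j\rangle.$$

The coefficient is the covariance under $E_{\eta_j}$ of the two shifts, with $v$ itself standing for an empty branch.

Now allow vertices to coincide, and include the case of two empty branches. The sum over $i$ and $k$ becomes

$$
\sum_j\operatorname{Var}_{\eta_j}\big(v+\langle y_j,g\rangle\big),\qquad y_j=\sum_iw_{ij}\big[v'(\eta_i)+\chi(\eta_i)^*y_i\big].
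$$

The series defining $y$ converges by Eq. (3). Since $M$ is symmetric, the pairs $z_i=(\eta_i,y_i)$ solve

$$
z_i=\sum_jM_{ij}\Theta(z_j),\qquad \Theta(\eta,y)=J\big(m(\eta),\ v'(\eta)+\chi(\eta)^*y\big). \tag{C1}
$$

The unrestricted tree parts of $\overline{E(v_i-v_0)^2}$ and $N\rho$ are $\overline{\Phi^\gamma(z_i)}$ and $\overline{\Phi^\rho(z_i)}$, where

$$
\Phi^\gamma(\eta,y)=E_\eta(v-v_0)^2,\qquad \Phi^\rho(\eta,y)=\operatorname{Var}_\eta\big(v+\langle y,g\rangle\big). \tag{C2}
$$

**Unequal degrees.** The point $z^0=(\eta^0,y^0)$ satisfies $\Theta(z^0)=z^0$. Put $e_i=z_i-z^0$. Gronwall's inequality for the $\eta$ component, followed by Eq. (3) for the $y$ component, gives

$$\max_i\|e_i\|\le C\max_i|\delta_i|=o(1).$$

Let $\mathsf D=\Theta'(z^0)$. This operator is block triangular, with diagonal blocks $J\chi$ and $J\chi^*$. Hence $\|\mathsf D^n\|\le C^{n+1}/\sqrt{n!}$. Equation (C1) reads

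$$
e_i=\delta_iz^0+\sum_jM_{ij}\big[\mathsf De_j+\tfrac12\Theta''(e_j,e_j)+O(\|e_j\|^3)\big].
$$

Invert the linear part. Since $\max\|e_i\|=o(1)$, the nonlinear terms can be absorbed, and in root mean square over $i$,

$$
e_i=\sum_{r\ge0}(M^r\delta)_i\,\mathsf D^rz^0+o(\sqrt{\omega_0}).
$$

Next average the equation, using $\bar\delta=0$ and $\sum_iM_{ij}=1+\delta_j$:

$$
(1-\mathsf D)\bar e=\mathsf D\,\overline{\delta_ie_i}+\tfrac12\overline{\Theta''(e_i,e_i)}+o(\omega_0).
$$

Note that $\overline{(M^n\delta)_i(M^{n'}\delta)_i}=\omega_{n+n'}$. For smooth $\Phi$, Taylor's formula therefore gives

$$\overline{\Phi(z_i)}=\Phi(z^0)+\sum_rb_r^\Phi\,\omega_r+o(\omega_0),$$

$$
b_r^\Phi=\Phi'(1-\mathsf D)^{-1}\mathsf D^{r+1}z^0+\tfrac12\sum_{n=0}^r\big[\Phi''+\Phi'(1-\mathsf D)^{-1}\Theta''\big](\mathsf D^nz^0,\mathsf D^{r-n}z^0). \tag{C3}
$$

All derivatives are taken at $z^0$. We write $b_r^\gamma$ and $b_r^\rho$ for the two cases in Eq. (C2). They are bounded by $C^{r+1}/\sqrt{r!}$.

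**One cycle.** Identifying two vertices of a connected graph adds one loop. By the Bonferroni inequalities and Eq. (B2), the true tree sum equals the unrestricted one, minus the sums with one pair of vertices identified, up to $O(Z^{-2})$. In the one-loop terms, coincidences may likewise be allowed at a cost $O(Z^{-2})$. The numbers of pairs are polynomial in $d$ and are absorbed in $C^d$.

What remains is a sum over connected graphs with exactly one cycle. By Appendix B, those with $d$ edges contribute at most $(C|J|)^d/(Z\sqrt{d!})$. We may therefore treat each isomorphism class separately.

The coefficient of a class is continuous in the currents at its vertices, because it is built from Wiener integrals of derivatives of the Girsanov density. These currents tend uniformly to $\eta^0$. Summing over a pendant vertex gives a factor $1+\delta_i=1+o(1)$. After all pendant vertices are removed, the remaining average is $\tau_r$, where $r$ is the length of the cycle and $\tau_1=0$.

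The one-cycle parts are thus $\sum_ra_r^\gamma\tau_r+o(1/Z)$ and $\sum_ra_r^\rho\tau_r+o(1/Z)$, where

$$
|a_r^\gamma|+|a_r^\rho|\le\sum_{d\ge r}\frac{(C|J|)^d}{\sqrt{d!}}. \tag{C4}
$$

Here $C$ is uniform for bounded $J$. On a regular graph $e=0$ and $\delta=0$, so only the errors $O(Z^{-2})$ occur.

**Conclusion.** The same argument gives $\mu-v_0=O(Z^{-1}+\omega_0)$, so replacing $v_0$ by $\mu$ is negligible. Similarly, $(Ev_i-E_{\eta_i}v)^2=O(Z^{-2})$ is negligible in $\operatorname{Var}v_i$. This proves the expansions of $\gamma$ and $N\rho$. Since $\gamma_0>0$, dividing them gives Eq. (10), with

$$
a_r=\frac{a_r^\rho-(\rho_0/\gamma_0)\,a_r^\gamma}{\gamma_0},\qquad b_r=\frac{b_r^\rho-(\rho_0/\gamma_0)\,b_r^\gamma}{\gamma_0}. \tag{C5}
$$

∎

## APPENDIX D: DERIVATION OF THEOREMS 3 AND 4

**Proof of Theorem 3.** All limits below are in probability. Write the adjacency matrix as $c=Ec+\Xi$, and put $\xi=\Xi\mathbf 1$, so that $\xi_i=Z_i-Z_0$. The variances in each row of $\Xi$ sum to

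$$\sigma^2=Z_0\,[p(2-p)+o(1)].$$

The matrix Bernstein inequality [18] gives

$$\Pr(\|\Xi\|_{\rm op}\ge t)\le2N\exp\big[-t^2/(2\sigma^2+2t/3)\big].$$

The scalar inequality gives the same bound for $\max_i|\xi_i|$. Both quantities are therefore $o(Z_0)$. In particular, $Z/Z_0\to1$ and $\max|\delta_i|\to0$.

We have $\operatorname{Var}\xi_i^2=O(Z_0^2)$. For $i\ne j$ we have $\operatorname{Cov}(\xi_i^2,\xi_j^2)=\operatorname{Var}\Xi_{ij}^2\le\operatorname{Var}\Xi_{ij}$. Also $E\bar\xi^{\,2}=O(Z_0/N)$. Since $\delta_i=(\xi_i-\bar\xi)/Z$, Chebyshev's inequality gives $Z\omega_0\to p(2-p)$.

The covariance matrix of $\xi$ has norm at most $2\sigma^2$, and $\|Ec\|_{\rm HS}^2\le NZ_0$. Hence $|(Ec)\xi|^2$ has mean $O(NZ_0^2)$. Moreover, $|\Xi\xi|^2=o(NZ^3)$. It follows that $|M\delta|^2=o(N/Z)$, and so $Z\omega_r\to0$ for $r\ge1$.

Let $c^0$ be the adjacency matrix of the ring. Then

$$c=(1-p)c^0+p^*(\mathbf 1\mathbf 1^{\mathsf T}-I-c^0)+\Xi.$$

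The Schatten norms satisfy $\|\cdot\|_r^r\le\|\cdot\|_{\rm op}^{r-2}\|\cdot\|_{\rm HS}^2$. For $r\ge3$, this bound is $O(NZ^{r-1})$ for the first matrix and $o(NZ^{r-1})$ for the other two. Counting closed walks on the ring gives $\operatorname{tr}(c^0)^r/(NZ_0^{r-1})\to\theta_r$. Hölder's inequality for traces then yields $Z\tau_r\to(1-p)^r\theta_r$.

Finally $Z\tau_2=1$. With probability tending to one, $Z\tau_r\le2^r$ and $|\omega_r|\le2^r\omega_0$ for all $r$. We may therefore pass to the limit term by term in Eq. (10). ∎

**Proof of Theorem 4.** Since $0<\theta_r\le1$, Eq. (11) gives, for $p<1$,

$$
\Big|\frac{\Lambda'(p)}{1-p}-2b_0\Big|\le\sum_{r\ge3}r|a_r|. \tag{D1}
$$

*(a)* We work in the original units, and all constants in this part are uniform in $\beta\le1$. Functionals satisfying the bounds in the definition of smoothness are closed under products, centering and conditional expectation. They are also closed under $\partial_sF=E_\eta[D_sF\mid\mathcal F_s]$, which is the integrand against $dX$ by the Clark–Ocone formula.

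The same formula shows that two such functionals have covariance $O(\beta^2)$. The derivatives of this covariance with respect to $\eta$ are sums of covariances of the same kind, so they too are $O(\beta^2)$.

It follows that $\Phi^\rho$ and $\operatorname{Var}_\eta v$ are $O(\beta^2)$, together with their first two derivatives. The quantities $z^0$, $\mathsf D$, $\Theta''$ and $(1-\mathsf D)^{-1}$ are bounded. Since $\Phi^\gamma=\operatorname{Var}_\eta v+(E_\eta v-v_0)^2$, Eq. (C3) gives

$$
b_0^\rho=O(\beta^2),\qquad b_0^\gamma=q^2+O(\beta^2).
$$

The coefficients $a_r^\gamma$ and $a_r^\rho$ come from complete histories of order at most two. In such a history each neuron takes part in boundedly many steps. It can serve as $j$ only on its first visit or at a return. When it serves as $i$, either it ceases to be active or the order rises by at least $1/2$.

All states in these histories are products of single-neuron functionals. Conditional expectation does not increase the moment bounds on derivatives. Each neuron therefore contributes a bounded factor to the integrand. The last step contains the mean of $h_j(s)$ times a smooth functional, which is $O(\beta)$. A history with $d$ steps thus has time integral at most $\beta C^d/d!$, and

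$$\sum_rr\,(|a_r^\gamma|+|a_r^\rho|)=O(\beta).$$

Projection onto the first Wiener chaos gives

$$\gamma_0\ge\beta^2\|v'\|^2,\qquad \rho_0\ge\beta^2\|(1-J\chi^*)^{-1}v'\|^2.$$

Also $\|v'\|\ge|q|/\|\eta^0\|$. Hence $\rho_0/\gamma_0$ is bounded above and away from zero. Equations (C5) and (D1) now give, uniformly in $p<1$,

$$
\frac{\gamma_0\,\Lambda'(p)}{1-p}=-2\,\frac{\rho_0}{\gamma_0}\,q^2+O(\beta).
$$

This is negative for small $\beta$.

For the FN neuron, the symmetric part of the Jacobian of the drift is bounded above. All moments of the state are therefore bounded, and the linearized flow is bounded deterministically on $[0,T]$. The first derivative with respect to the current is given by this flow. Each higher derivative solves the same linear equation, with a forcing that is polynomial in the state and in lower derivatives. Induction, together with the bounded derivatives of the logistic function, proves smoothness.

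*(b)* By Eq. (C4), the right side of Eq. (D1) is $O(|J|^3)$. We have $z^0=J(m,v')+O(J^2)$, and both $\mathsf D$ and $\Theta''$ are $O(J)$. Equation (C3) becomes

$$b_0^\Phi=\Phi'\mathsf Dz^0+\tfrac12\Phi''(z^0,z^0)+O(|J|^3).$$

The $y$ component of $\mathsf Dz^0$ is $J^2(\partial_mv'+\chi^*v')+O(|J|^3)$. Moreover,

$$
\Phi^\rho-\Phi^\gamma=2\langle y,\kappa(\eta)\rangle+\operatorname{Var}_\eta\langle y,g\rangle-(E_\eta v-v_0)^2.
$$

Substitution gives $b_0^\rho-b_0^\gamma=J^2\Delta+O(|J|^3)$. Since $b_0^\gamma=O(J^2)$ and $\rho_0/\gamma_0=1+O(J)$, we obtain

$$
\frac{\gamma_0\,\Lambda'(p)}{1-p}=2J^2\Delta+O(|J|^3),
$$

uniformly in $p<1$. This proves (b).

*(c)* At $\eta=0$, symmetry gives $m=0$, so the last two terms of Eq. (12) vanish. For $0<s<t\le T$,

$$
v'(s)=e^{-(T-s)},\qquad \chi(t,s)=e^{-(t-s)}E\,\mathrm{sech}^2x(t),\qquad \kappa(s)=e^{-(T-s)}E[x(s)\tanh x(s)].
$$

All three are positive, so $\Delta>0$. ∎

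In this example, take any $J>0$. Then $\eta^0=0$, and each $\mathsf D^nz^0$ has the form $(0,y)$ with $y>0$. Along such directions $\Phi^\gamma$ is constant and $\Theta''$ vanishes. The function $\Phi^\rho$ is quadratic in $y$, with the positive linear kernel $2\kappa$. Its quadratic kernel is nonnegative, because increasing functions of positively correlated Gaussian variables have nonnegative covariance. Equation (C3) therefore gives $b_r>0$ for every $r$, as stated in Sec. IV.
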